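\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbf E}
\newcommand{\prob}{\mathbb P}
\newcommand{\theory}{\mathcal O}
\newcommand{\hyp}{\mathcal H}
\newcommand{\V}{\mathbf V}
\newcommand{\F}{\mathbf F}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\PPL}{\mathsf{PPL}}
\newcommand{\ldim}{\mathsf{ldim}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\old}{\mathsf{Old}}
\newcommand{\new}{\mathsf{New}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem*{defA}{Definition A}
\newtheorem*{defB}{Definition B}
\newtheorem*{defC}{Definition C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{corD}{Corollary D$'$}
\newtheorem*{thmE}{Theorem E}
\newtheorem*{thmF}{Theorem F}
\newtheorem{defn}{Definition}

\title{Falsifiable $\implies$ Learnable by Perturbation,\\
but Not Properly and Not Optimally}
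\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well one can predict by following the perturbed leader, that is, by
playing the least falsified hypothesis after awarding random bonuses. The bonuses may have
any joint law and may vary with time, provided that they ignore the data. Over theories of
Littlestone dimension $d$, the best regret achievable in $n\ge\mathrm{poly}(d)$ rounds is
$d\sqrt n$, up to a factor $O(\sqrt{\log n})$. The minimax regret is $\Theta(\sqrt{dn})$.
So perturbation learns every falsifiable theory, but no choice of noise makes it optimal in
general. If the leader must belong to the theory, the method can fail outright: on a theory
of Littlestone dimension two, every perturbation incurs linear regret.
\begin{quote}
\emph{Let our conjectures, our theories, die in our stead.} -- Karl Popper.
\end{quote}
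\end{abstract}

\setcounter{section}{-1}
\section{Introduction}

Can a falsifiable theory always be learned by falsification? Balduzzi \cite{balduzzi} argued
that falsifiability implies learnability in statistical learning, sequential prediction and
universal induction. In the first and third scenarios the strategy is recognizably Popper's:
prefer the hypotheses that the data have refuted least. In sequential prediction the strategy
comes from a minimax argument, which says nothing about its form.

Preferring the least refuted hypothesis has a standard sequential version, known as
\emph{follow the perturbed leader} \cite{hannan,kv}. We find out what it can and cannot do.

\setcounter{subsection}{-1}
\subsection{Non-technical overview}

Forecaster predicts binary outcomes chosen by Nature. Its performance is compared with that
of the best predictor in a theory.

\begin{enumerate}[A.]
\item \emph{The leader.} Each hypothesis receives a bonus, and is scored by
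\[
\{\text{score}\}=\{\text{bonus}\}-\{\text{number of observations that falsify it}\}.
\]
The \textbf{leader} is the hypothesis with the top score. Bonuses can express simplicity,
prior belief or luck.

\item \emph{Learnability.} A \textbf{perturbed leader} draws the bonuses without looking at
the data and plays the leader. It is \textbf{proper} if it only plays members of the theory.
Its \textbf{predictive risk} is its regret per round.

\item \emph{Falsifiability.} A theory is \textbf{falsifiable} exactly when its Littlestone
dimension $d$ is finite. The best of all strategies then has predictive risk of order
$\sqrt{d/n}$.

\item \emph{Falsifiable $\implies$ learnable by perturbation.} Every falsifiable theory has a
perturbed leader with
\[
\{\text{predictive risk}\}\le 5d\sqrt{\ln(n+1)/n}.
\]
It plays auxiliary hypotheses from outside the theory.

\item \emph{Not properly.} The auxiliary hypotheses are indispensable. For one theory with
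$d=2$, the predictive risk of every proper perturbed leader is bounded away from zero.

\item \emph{Not optimally.} The extra factor $\sqrt d$ is also indispensable. For some theories,
every perturbed leader, proper or not, has
\[
\{\text{predictive risk}\}\ge c\,d/\sqrt n .
\]
\end{enumerate}

Both negative results come from one tension. Near-ties between scores must be rare, or Nature
can swing the leader back and forth. Yet the bonuses cannot be spread widely, or a bad
hypothesis stays in the lead too long.

\subsection{Outline of the paper and summary of the main contributions}

Section~\ref{s:basic} gives Definitions A--C and a lemma that makes the tension precise.
Sections~\ref{s:upper}--\ref{s:price} prove Theorems D--F and share a layout: a construction
in $x.0$, its falsifiability in $x.1$, the theorem in $x.2$, and the remaining proofs in $x.3$.

The main contributions are:
\begin{itemize}
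\item Showing that a binary theory is learnable by a perturbed leader whenever it is learnable
at all (Theorem~D).
\item Showing that perturbed risk minimization within the theory is not a universal method of
online learning (Theorem~E).
\item Separating perturbed leaders from minimax strategies by a factor $\sqrt d$, for all noise
distributions and all auxiliary hypotheses at once (Theorem~F).
\end{itemize}
A factor $\sqrt{\log n}$ remains between Theorems D and F. Theorem F is proved for
$n\ge d^{110}$; we have not optimized the exponent.

\subsection{Related work}

The minimax regret is $\Theta(\sqrt{dn})$ \cite{bps,rst,alon}, and explicit proper strategies
achieve it up to a logarithmic factor \cite{hlm}. Regularization is a nearly optimal method
for very general online linear problems \cite{sst}. Perturbation can be rewritten as
regularization \cite{alst}, but some regularizers correspond to no perturbation \cite{hs}. The
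latter fact concerns exact representation, and does not exclude a perturbation with equally
small regret.

Good perturbations are known under additional assumptions on the problem \cite{rss,dudik}.
The lower bound of \cite{hk} limits the running time of learners with an optimization oracle.
Ours hold with unlimited computation, and we know of no earlier regret separation that covers
all perturbations. Stable learners for Littlestone classes appear in \cite{rb}. They randomize
over the experts of \cite{bps}, which are history-dependent algorithms rather than hypotheses.

Several tools are borrowed. The ranks in Section~\ref{s:upper} are a finitary
Cantor--Bendixson derivative. They are close in spirit to irreducibility in private learning
\cite{ggkm,lyu} and to the virtual hypotheses of \cite{mmm}, and the counting argument is in
the style of \cite{hegedus}. Section~\ref{s:price} uses the leave-one-out argument of
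\cite{be}, the comparison of up and down walks from \cite{ko}, and the Gaussian rotation of
Maurey and Pisier \cite{pisier}.

\subsection{Notation}

\begin{center}
\begin{tabular}{|l|l||l|l|}
\hline
hypotheses & $\hyp$ & theory & $\theory$\\
0/1 loss & $\ell$ & falsifications of $g$ in $S$ & $L_S(g)$\\
bonus & $b$ & top score & $\phi$\\
predictive risk & $\V$ & soft falsifiability & $\F$\\
Littlestone dimension & $\ldim$ & positive, negative part & $a^+$, $a^-$\\
\hline
\end{tabular}
\end{center}
Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Perturbed leaders and the freezing lemma}\label{s:basic}

\setcounter{subsection}{-1}
\subsection{Setup}

We adopt the vocabulary of \cite{balduzzi}. Inputs come from a set $X$ and labels from
$Y=\{0,1\}$. Hypotheses are elements of $\hyp=Y^X$. A theory is a subset $\theory\subset\hyp$
with at least two members, called predictors. A datum $(x,y)$ falsifies $g$ if $g(x)\ne y$.

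A sample $S$ is a finite multiset of data. Let $L_S(g)$ count the data in $S$ that falsify $g$,
and put $L_S^*=\min_{f\in\theory}L_S(f)$. We say that $g$ explains $S$ if $L_S(g)=0$.

\subsection{The leader}

\begin{defA}[bonus, leader]
A \textbf{bonus} is a function $b:\hyp\to[-\infty,\infty)$ together with a total order on
$\hyp$. The score of $g$ on $S$ is $b(g)-L_S(g)$. We require, for every sample $S$, that the
top score
\[
\phi_b(S):=\max_{g\in\hyp}\big[b(g)-L_S(g)\big]\tag{A}
\]
exists and is finite, and that there is a first hypothesis attaining it. That hypothesis is
the \textbf{leader}. A hypothesis whose score is at least $\phi_b(S)-u$ is a
\textbf{$u$-leader}. The bonus is \textbf{proper} if $b=-\infty$ outside $\theory$.
\end{defA}

\subsection{Learnability}

\begin{defB}[perturbed leader, predictive risk]
A \textbf{perturbed leader} $\psi$ for $n$ rounds is a sequence of random bonuses
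$b_1,\dots,b_n$, independent of the data.\footnote{We assume that, for each sample, the
leader's bonus, its labels and its position relative to other leaders are measurable.}
In round $t$ it plays the leader $g_t$ of $b_t$ on $z_1,\dots,z_{t-1}$. Its
\textbf{predictive risk} is
\[
\V_n(\psi,\theory):=\frac1n\sup_{S=(z_1,\dots,z_n)}
\Big[\E\sum_{t=1}^n\ell(g_t,z_t)-L_S^*\Big].\tag{B}
\]
Let $\V_n^{\PL}(\theory)$ be the infimum over all perturbed leaders, and
$\V_n^{\PPL}(\theory)$ the infimum over those whose bonuses are proper.
\end{defB}

The law of the bonuses may depend on $\theory$ and $n$. The definition includes empirical and
structural risk minimization, linear perturbations, and the addition of randomly invented
data. Through Gumbel noise it includes exponential weights, with any prior on hypotheses and
any preset schedule of learning rates.

\subsection{Falsifiability}

A tree $\mathbf x$ of depth $n$ assigns an input $\mathbf x_t(y_{1:t-1})$ to every label string
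of length less than $n$. Each $\vec y\in Y^n$ gives a sample $S(\vec y)$ consisting of the data
$(\mathbf x_t(y_{1:t-1}),y_t)$. A set of hypotheses shatters the tree if it contains an
explanation of each $S(\vec y)$. Its Littlestone dimension is the supremum of the depths of
shattered trees, with $\ldim(\emptyset)=-1$.

\begin{defC}[falsifiability]
The \textbf{soft falsifiability} of $\theory$ is
\[
\F_n(\theory):=\inf_{\mathbf x}\ \frac2n\,\E\,L^*_{S(\vec y)},\qquad
\vec y\text{ uniform in }Y^n.\tag{C}
\]
The theory is \textbf{falsifiable} if $\F_n(\theory)\to1$.\footnote{Here the labels steer the
path, so $1-\F_n$ is twice the sequential Rademacher complexity. This is the identity used in
the proof of the sequential theorem of \cite{balduzzi}, although the definition there draws
labels and path separately.}
\end{defC}

We recall two facts about $d=\ldim(\theory)$. First, $d$ is the least number of mistakes that a
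deterministic strategy can guarantee on sequences that $\theory$ explains \cite{littlestone}.
Second, both $1-\F_n(\theory)$ and the least predictive risk over all randomized strategies are
$\Theta(\min\{1,\sqrt{d/n}\})$ \cite{bps,rst,alon}. In particular, $\theory$ is falsifiable if
and only if $d<\infty$.

\subsection{Freezing}

The next lemma replaces $n$ bonuses by one.

\begin{lem}[freezing]\label{l:freeze}
Suppose that $n\V_n(\psi,\theory)\le\rho$. Let $X'\subset X$ be finite, and let $s$ be an
integer with $\max\{1,\rho\}\le s\le n/100$. There is a random function
$b:Y^{X'}\to[-\infty,0]$ with maximum $0$ such that every sample $S$ over $X'$ with $|S|\le s$
has a unique leader, and
\begin{enumerate}[(a)]
\item $\E[-\phi_b(S)]\le3\rho+6L_S^*$;
\item for all $x\in X'$ and $1\le u\le s$, the probability that two $u$-leaders on $S$ disagree
at $x$ is at most $500\,su/n$.
\end{enumerate}
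If $\psi$ is proper, then $b$ is finite only on restrictions of predictors.
\end{lem}

\begin{proof}
For each $t$, keep only the hypotheses that lead under $b_t$ on some sample over $X'$ of size
less than $n$. They have distinct restrictions to $X'$, so $b_t$ becomes a function on the
finite set $Y^{X'}$, equal to $-\infty$ on the unused labelings. By a small perturbation that
respects the tie-breaking order, we may assume that no two of its finite values differ by an
integer. Neither step changes a prediction on sequences over $X'$.

Let $\mathcal I$ be the set of even integers in $[n/4,n/2]$, so that $|\mathcal I|\ge n/10$.
Put
\[
b:=\tfrac12\big(b_{r+1}-\max b_{r+1}\big),\qquad r\text{ uniform in }\mathcal I.
\]

The regret bound also holds, against any fixed predictor, for random sequences independent of
the bonuses. We complete each sequence below to length $n$ using independent fair labels. These
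contribute no expected regret against a fixed predictor.

A \emph{see-saw} at $x$ is a pair of rounds $(x,y),(x,1-y)$ with $y$ a fair coin. It falsifies
every hypothesis once, so it does not affect later leaders. Suppose it occupies rounds $r$ and
$r+1$. Using $b_{r+1}$ and the data before round $r$, let $G$ be the top score among hypotheses
with $g(x)=1$ minus the top score among those with $g(x)=0$. Forecaster's expected loss on the
see-saw is
\begin{equation}\label{e:seesaw}
\tfrac12+\tfrac12\big[\prob(G>-1)+\prob(G<1)\big]=1+\tfrac12\,\prob(|G|<1).
\end{equation}

(b) Let $G_0$ be the same difference of top scores, for $b$ on $S$. Fix an odd integer $k$ with
$|k|\le2u+1$. Nature presents each datum of $S$ twice, and then $|k|$ copies of $(x,1)$ if
$k>0$, or of $(x,0)$ if $k<0$. This prefix has odd length at most $5s$, so its regret is at
least $-5s$. Nature continues with see-saws at $x$, one of which starts at each
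$r\in\mathcal I$. For that see-saw $G=2G_0+k$, with $G_0$ conditioned on the value of $r$.
By \eqref{e:seesaw},
\[
\tfrac12|\mathcal I|\;\prob(|2G_0+k|<1)\le\rho+5s\le6s,
\]
so the probability is at most $120s/n$. If two $u$-leaders disagree at $x$, then $|G_0|\le u$.
Since $2G_0$ is not an integer, $|2G_0+k|<1$ for one of the at most $4u$ values of $k$.

(a) Write $S=(z_1,z_2,\dots)$, and let $p_i$ be the probability that $z_i$ falsifies the leader
of $b$ on $z_1,\dots,z_{i-1}$. A datum lowers the top score by at most the leader's loss on it.
Hence $\E[-\phi_b(S)]\le\sum_ip_i$.

Nature picks an even $r_0\in[0,n/2]$ uniformly, plays $r_0/2$ see-saws, and then presents
$z_1,z_1,z_2,z_2,\dots$. For each $i$ and each $r\in\mathcal I$, the first copy of $z_i$ arrives
in round $r+1$ with probability at least $1/(n/4+1)\ge1/(3|\mathcal I|)$. See-saws have
nonnegative expected regret. Therefore $\frac13\sum_ip_i-2L_S^*\le\rho$.
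\end{proof}

\section{Perturbation with auxiliary hypotheses}\label{s:upper}

An infinite theory can contain arbitrarily many predictors that the data do not tell apart.
We add hypotheses that stand in for such crowds, and give them larger bonuses.

\setcounter{subsection}{-1}
\subsection{Setup}

Let $d=\ldim(\theory)<\infty$. Put $\theory_0=\theory$, and let
\[
\theory_{r+1}:=\big\{g\in\hyp:\ \text{on every set of at most $d$ inputs,
at least two members of $\theory_r$ agree with $g$}\big\}.
\]

\subsection{Falsifiability}

\begin{lem}\label{l:drop}
For $0\le r\le d+1$ we have $\ldim(\theory_r)\le d-r$. In particular $\theory_{d+1}=\emptyset$.
\end{lem}

\begin{proof}
We use induction on $r$. Suppose that $\theory_{r+1}$ shatters a tree of depth $d-r$. Each path
is then explained by two distinct members of $\theory_r$. Extend the path by an input where
they disagree. This gives a tree of depth $d-r+1$ shattered by $\theory_r$, a contradiction.
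\end{proof}

A hypothesis $g$ is \emph{ranked} if it lies in some $\theory_r$. The largest such $r$ is
$\rank(g)\le d$.

\subsection{Falsifiable $\implies$ Learnable ($\PL$)}

\begin{thmD}[perturbation suffices]
If $\ldim(\theory)=d\le n$, then
\[
\V_n^{\PL}(\theory)\le5d\sqrt{\frac{\ln(n+1)}n}.\tag{D}
\]
\end{thmD}

\begin{proof}
Let $\Gamma=5d\ln(n+1)$ and $\lambda=\sqrt{n/(32\Gamma d)}$. Take independent standard Gumbel
variables $\gamma_g$, and let $\bar\gamma_g$ be $\gamma_g$ clipped to $[-\Gamma,\Gamma]$. In
every round use the bonus
\[
b(g)=\lambda\big[(2\Gamma+1)\rank(g)+\bar\gamma_g\big],
\]
with $b(g)=-\infty$ for unranked $g$. A higher rank always gives a strictly larger bonus.

Fix a sequence of $n$ data. For each labeling of its inputs by a ranked hypothesis, collect the
hypotheses of highest rank that produce it. Let $C$ be the union of these collections. Every
leader lies in $C$, and every predictor has the same losses as some member of $C$.
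Lemmas~\ref{l:drop} and~\ref{l:few} and Sauer's lemma give
\[
|C|\le(d+1)(n+1)^d\cdot(d+1)^d\le(n+1)^{3d}.
\]
The same reasoning shows that leaders exist on all samples.

Since $\prob(|\gamma_g|>\Gamma)\le2e^{-\Gamma}$, clipping affects $C$ with probability at most
$1/n$. It therefore changes the expected total loss by at most $1$. Without clipping, the
leader within $C$ has the law of exponential weights with rate $1/\lambda$ and prior
$p_g\propto e^{(2\Gamma+1)\rank(g)}$. That strategy has regret at most
$\lambda\ln(1/p_g)+n/(8\lambda)$ against $g$ \cite[Chapter 2]{cbl}. Here
$\ln(1/p_g)\le\ln|C|+(2\Gamma+1)d\le4\Gamma d$. The total regret is thus at most
$1+\sqrt{2\Gamma dn}\le5d\sqrt{n\ln(n+1)}$.
\end{proof}

If the noise is redrawn in each round, the bound also holds when Nature reacts to Forecaster's
earlier moves \cite[Lemma 4.1]{cbl}. Together with the facts recalled after Definition~C, the
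theorem gives:

\begin{corD}
A theory is falsifiable if and only if $\V_n^{\PL}(\theory)\to0$.
\end{corD}

\subsection{Proofs}

\begin{lem}[few explanations have top rank]\label{l:few}
If no member of $\theory_{r+1}$ explains $S$, then at most $(d+1)^d$ members of $\theory_r$ do.
\end{lem}

\begin{proof}
Let $F\subset\theory_r$ consist of explanations of $S$, and let $j=\ldim(F)$. We show by
induction that $|F|\le\sum_{i=0}^jd^i$, which is at most $(d+1)^d$. The case $j=-1$ is trivial.

Let $j\ge0$. For each $x$ there is a label $g(x)$ such that
$F_x=\{f\in F:f(x)\ne g(x)\}$ has dimension less than $j$. On the inputs of $S$, this must be
the label shared by all of $F$. Thus $g$ explains $S$, and so $g\notin\theory_{r+1}$. There is
therefore a set of at most $d$ inputs on which at most one member of $F$ agrees with $g$. Every
other member lies in $F_x$ for one of these inputs. Hence $|F|\le1+d\sum_{i<j}d^i$.
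\end{proof}

\section{Perturbation within the theory}\label{s:proper}

The largest bonus in a random set of $q$ predictors is close to the top $1/q$-quantile of all
the bonuses. Two such sets are therefore nearly tied, unless the bonuses rise steeply at that
quantile. We use so many values of $q$ that they cannot rise steeply at all of them.

\setcounter{subsection}{-1}
\subsection{Setup}

Put $p_i=1000^{-i}$ and $q_i=10/p_i$.

\begin{lem}\label{l:design}
For every $n$ there are a finite set $\Omega_n$, of size divisible by $1000^{n+1}$, and nonempty
families $\mathcal A_1,\dots,\mathcal A_n$, where $\mathcal A_i$ consists of $q_i$-subsets of
$\Omega_n$, such that:
\begin{enumerate}[(i)]
\item distinct members of $\bigcup_i\mathcal A_i$ share at most one point;
\item two independent uniform members of $\mathcal A_i$ are disjoint with probability at least
$0.99$;
\item for every $D\subset\Omega_n$, the fraction of $\mathcal A_i$ that meets $D$ is within
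$0.01$ of the probability that a uniform $q_i$-subset meets $D$.
\end{enumerate}
\end{lem}

Take the sets $\Omega_n$ disjoint. The inputs are the members of all the families, for all $n$.
The theory $\theory^\star$ has a predictor $f_\omega$ for each point
$\omega\in\bigcup_n\Omega_n$, where $f_\omega(A)=1$ if and only if $\omega\in A$.

\subsection{Falsifiability}

\begin{lem}\label{l:two}
$\ldim(\theory^\star)\le2$.
\end{lem}

\begin{proof}
Predict $1$ only on inputs already seen with label $1$. Two mistakes give two distinct sets
containing $\omega$, and these determine $\omega$ by (i).
\end{proof}

\subsection{Falsifiable $\not\Rightarrow$ Learnable ($\PPL$)}

\begin{thmE}[proper perturbation fails]
For all $n\ge2000$,
\[
\V_n^{\PPL}(\theory^\star)\ge10^{-6}.\tag{E}
\]
\end{thmE}

Properness alone is not the obstacle. By Lemma~\ref{l:two} and \cite{hlm}, some randomized
proper strategy for $\theory^\star$ has predictive risk $O(\sqrt{\log n/n})$.

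\begin{proof}
Let $\psi$ be proper, and put $\rho=n\V_n(\psi,\theory^\star)$ and $s=2\lfloor n/2000\rfloor$.
As $s\ge n/2000$, it suffices to show $\rho\ge s/60$. We may assume $\rho\le s$. Apply
Lemma~\ref{l:freeze} with $X'$ the set of inputs inside $\Omega_n$, and write
$\beta(A)=\max_{\omega\in A}b(f_\omega)$.

Choose $i\in\{1,\dots,n\}$ uniformly, and then $A,A'\in\mathcal A_i$ independently and
uniformly. Consider the event
\[
\mathcal E:\qquad A\cap A'=\emptyset,\qquad\beta(A),\beta(A')\ge-s/4,\qquad
|\beta(A)-\beta(A')|\le1.
\]
Let $S$ consist of $s/2$ copies each of $(A,1)$ and $(A',1)$. On $\mathcal E$, the best
predictors from $A$ and from $A'$ score $\beta(A)-s/2$ and $\beta(A')-s/2$. Predictors from
neither set score at most $-s$. So two $1$-leaders disagree at the input $A$, and
Lemma~\ref{l:freeze}(b) gives $\prob(\mathcal E)\le500s/n\le1/2$.

Next apply Lemma~\ref{l:freeze}(a) to $s$ copies of $(A,1)$. The top score there is at most
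$\max\{\beta(A),-s\}$, so $\prob(\beta(A)<-s/4)\le12\rho/s$. With (ii) and
Lemma~\ref{l:quantile} below, this yields
\[
\prob(\mathcal E)\ge1-0.01-\frac{24\rho}s-0.08-\frac s{4n}\ge0.9-\frac{24\rho}s .
\]
Comparing the two bounds gives $\rho\ge s/60$.
\end{proof}

\subsection{Proofs}

\begin{lem}\label{l:quantile}
Fix $b\le0$, and choose $i,A,A'$ as above. The probability that $\beta(A)$ and $\beta(A')$ are
both at least $-s/4$ and differ by more than $1$ is at most $0.08+s/(4n)$.
\end{lem}

\begin{proof}
Sort $\Omega_n$ by decreasing bonus. Let $D_i$ be the first $p_i|\Omega_n|$ points, and let
$\beta_i$ be the least bonus in $D_i$. By (iii), $A$ misses $D_i$ with probability at most
$e^{-10}+0.01$, and meets $D_{i+1}$ with probability at most $0.02$. So both $\beta(A)$ and
$\beta(A')$ lie in $[\beta_i,\beta_{i+1}]$, except with probability $0.08$. These intervals have
disjoint interiors. At most $s/4$ of them can meet $[-s/4,0]$ in an interval longer than $1$.
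\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:design}]
Fix $n$, and let $M=|\Omega_n|$ be a large multiple of $1000^{n+1}$. For each $i$ draw $10^5M$
independent uniform $q_i$-subsets. By Hoeffding's inequality, (iii) holds with $0.005$ in place
of $0.01$, except with probability $2n\,2^Me^{-5M}$.

The expected number of pairs of drawn sets that share two points is at most $C_n$, and the
expected number that intersect is at most $C_nM$, where $C_n$ depends only on $n$. With
probability at least $1/3$, neither count exceeds three times its bound. Take an outcome with
all these properties, and delete the at most $6C_n$ sets in pairs of the first kind. Then (i)
holds, and so do (ii) and (iii) once $M$ is large.
\end{proof}

\section{The price of perturbation}\label{s:price}

We now allow arbitrary auxiliary hypotheses. The hard theory has $m$ levels of increasingly
specific explanations, and Nature keeps exponentially many explanations in play. Each halving
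of their number costs the top score a constant, because near-ties must be rare. We show that
the resulting cost of order $m$ is paid afresh at each level.

The main obstacle is a hypothesis that hedges across many explanations, as a majority vote
does. Lemmas~\ref{l:conc} and~\ref{l:rely} deal with it. A hedge can be moved a distance
$\delta$ at a cost of about $\delta^2$, and this would create too many near-ties.

\setcounter{subsection}{-1}
\subsection{Setup}

Fix $m$ and put $N=2^{26m}$. For a prime power $Q$, a \emph{probe} is a $3m$-dimensional
subspace of $\mathbb F_Q^{9m}$. Let $X_Q$ be the set of multisets of $N$ probes. An input is
\emph{spread} if any two of its $N$ members meet only in $0$. Let $X$ be the disjoint union of
the sets $X_Q$.

The theory $\theory^{(m)}$ has a predictor $f_W$ for each $Q$ and each $4m$-dimensional subspace
$W\subset\mathbb F_Q^{9m}$:
\[
f_W(x)=1\iff x\in X_Q,\ x\text{ is spread, and some probe of $x$ lies in }W.
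\]

Nature generates data as follows. Fix $Q$. A \emph{source} is a distribution on probes. For a
subspace $A$ of dimension at least $3m$, let $\mu_A$ be uniform on the probes inside $A$. Let
$\mu_0$ be uniform on all probes.

A \emph{list} $T$ is a multiset of at most $N/2$ sources, and $+$ denotes the union of lists.
An input with law $\nu_T$ is formed by drawing one probe from each source in $T$ and the
remaining $N-|T|$ probes from $\mu_0$, all independently. Thus $\nu_T$ is affine in each source,
and $\nu_{T+\mu_0}=\nu_T$. Put
\[
a_g(T)=\prob_{x\sim\nu_T}\big(g(x)=1\big),\qquad
\err_g(T)=\tfrac12\big(1-a_g(T)\big)+\tfrac12\,a_g(\emptyset).
\]
Then $\err_g(T)$ is the error of $g$ under the distribution $\pi_T$ that mixes, in equal parts,
$\nu_T$ labeled $1$ and $\nu_\emptyset$ labeled $0$.

A random list is \emph{generic} if its sources have the form $q_a\mu_{A_a}+(1-q_a)\mu_0$ with
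$3m\le\dim A_a\le4m$, some $q_a$ equals $1$, and the $A_a$ are independent and uniform given
their number, their dimensions and the weights $q_a$. Random lists are always independent of
the bonus.

\begin{defn}[steady bonus]
Let $\Lambda>0$, and let $b:Y^{X_Q}\to[-\infty,0]$ be random with maximum $0$. Put
\[
v_g(T)=b(g)-\Lambda\,\err_g(T),\qquad\phi(T)=\max_gv_g(T)\in[-\Lambda,0].
\]
Let $g_T$ be the first maximizer in a fixed order. Call $g$ a $u$-leader for $T$ if
$v_g(T)\ge\phi(T)-u$. The bonus is \textbf{$\Lambda$-steady} if:
\begin{enumerate}[(P1)]
\item for every list $T$, input $x$ and $u\in[m^{-12},1]$, two $u$-leaders for $T$ disagree at
$x$ with probability at most $u$;
\item $\E\,\err_{g_T}(T)\le10^{-3}$ for every generic random list $T$.
\end{enumerate}
\end{defn}

By conditioning, (P1) also holds for random pairs $(T,x)$ that are independent of $b$.

\subsection{Falsifiability}

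\begin{prop}\label{p:dim}
$\ldim(\theory^{(m)})\le70m$.
\end{prop}

\begin{proof}
We give a deterministic strategy for data labeled by $f_W$. Predict $0$ until the first
mistake. That input reveals $Q$ and lists $N$ probes, one of which lies in $W$.

Start an expert for each of these probes. The expert holds a subspace $D$, initially its probe.
It predicts $1$ exactly on the spread inputs in $X_Q$ that have a probe in $D$. When it wrongly
predicts $0$, it looks in the input for a probe $U$ with $\dim(D+U)\le4m$, and replaces $D$ by
$D+U$ if it finds one. There is at most one such probe, since two would give
\[
6m=\dim(U+U')\le\dim(D+U)+\dim(D+U')-\dim D\le5m.
\]
So an expert that starts inside $W$ stays inside $W$. It never errs on label $0$, and it errs
at most $m$ times. Weighted majority \cite{lw} over the experts makes at most
$2.41(m+\log_2N)$ mistakes. Finally, $1+2.41\cdot27m\le70m$.
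\end{proof}

\subsection{Falsifiable $\not\Rightarrow$ Optimally learnable ($\PL$)}

\begin{thmF}[main theorem]
There are constants $c>0$ and $d_0$ with the following property. For each $d\ge d_0$ there is a
theory $\theory$ with $\ldim(\theory)\le d$ such that, for all $n\ge d^{110}$,
\[
\V_n^{\PL}(\theory)\ge\frac{c\,d}{\sqrt n}.\tag{F}
\]
In particular, $\V_n^{\PL}(\theory)$ exceeds $1-\F_n(\theory)$ by a factor of order at least
$\sqrt d$.
\end{thmF}

\begin{proof}
Take $\theory^{(m)}$ with $m=\lfloor d/70\rfloor$. Its dimension is bounded by
Proposition~\ref{p:dim}. Let $s=\lfloor m\sqrt n/200\rfloor$. By Proposition~\ref{p:steady}, a
perturbed leader with regret at most $s/10^4$ yields a $\Lambda$-steady bonus with
$\Lambda\le m^2/20$ and $Q>N$. By Proposition~\ref{p:nosteady}, no such bonus exists.
\end{proof}

\subsection{Proofs}

From here on, $m$ exceeds a large absolute constant. We first pass from samples to
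distributions.

\begin{prop}[low regret gives a steady bonus]\label{p:steady}
Let $n\ge m^{110}$ and $s=\lfloor m\sqrt n/200\rfloor$. Suppose that
$n\V_n(\psi,\theory^{(m)})\le s/10^4$. Then for all large $Q$ there is a $\Lambda$-steady bonus,
where $\Lambda=2000s^2/n\le m^2/20$.
\end{prop}

\begin{proof}
Let $b$ come from Lemma~\ref{l:freeze} with $X'=X_Q$. Put $w=n/(2000s)$, so that $s=\Lambda w$,
$\Lambda\ge3$ and $w\ge m^{54}/10$. We show that $b/w$ is $\Lambda$-steady.

Fix a list $T$, and let $\phi^*=\max_g[b(g)-s\,\err_g(T)]$. This is $w$ times the top score of
$b/w$ for $T$. Let $S=(z_1,\dots,z_s)$ be drawn independently from $\pi_T$, and let $g_S$ be its
leader. Any $g$ chosen independently of $S$ satisfies
\begin{equation}\label{e:sampling}
\E\,|L_S(g)-s\,\err_g(T)|\le\sqrt s/2 .
\end{equation}
Applied to a maximizer for $\phi^*$, this gives $\E(\phi_b(S)-\phi^*)^-\le\sqrt s/2$.

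Let $g'$ be the leader on $(z_2,\dots,z_s)$. If $g_S\ne g'$, then both are $1$-leaders on that
sample, and they disagree at the input of $z_1$. So $\prob(g_S\ne g')\le500s/n$. Since
$\E[\err_{g'}(T)-\ell(g',z_1)]=0$,
\[
\E[\phi_b(S)-\phi^*]\le s\,\E[\err_{g_S}(T)-\ell(g_S,z_1)]\le2s\,\prob(g_S\ne g')\le\Lambda/2.
\]
Combining the two estimates,
\begin{equation}\label{e:transfer}
\E\,|\phi_b(S)-\phi^*|\le\Lambda/2+\sqrt s .
\end{equation}

\emph{(P1).} Suppose that two $u$-leaders of $b/w$ for $T$ disagree at $x$, and choose such a
pair as a function of $b$. Both are $3wu$-leaders of $b$ on $S$, unless the deviation in
\eqref{e:transfer}, or one of their two deviations in \eqref{e:sampling}, exceeds $wu$. As
$1\le3wu\le s$, Lemma~\ref{l:freeze}(b) and Markov's inequality bound the probability by
\[
\frac{1500\,swu}{n}+\frac{\Lambda/2+2\sqrt s}{wu}=\frac{3u}4+\frac{O(m^{-26})}u\le u .
\]

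\emph{(P2).} Let $T$ be generic. Choose a source with $q_a=1$, and a $4m$-dimensional subspace
$W\supset A_a$. Averaged over $T$, each input of $S$ has law $\nu_\emptyset$, so it is spread
with probability tending to $1$ as $Q\to\infty$. Inputs labeled $1$ have a probe in $W$. Inputs
labeled $0$ are independent of $W$, and have a probe in $W$ with probability tending to $0$.
Thus $\E L_S^*\to0$, uniformly over generic lists.

Since $b\le0$, we have $s\,\err_{g_T}(T)\le-\phi^*$. For large $Q$, Lemma~\ref{l:freeze}(a) and
\eqref{e:transfer} give
\[
\E\,\err_{g_T}(T)\le3\cdot10^{-4}+\frac{6\,\E L_S^*+\Lambda/2+\sqrt s}{s}\le10^{-3}.\qedhere
\]
\end{proof}

\begin{prop}\label{p:nosteady}
If $Q>N$ and $\Lambda\le m^2/20$, there is no $\Lambda$-steady bonus.
\end{prop}

For the rest of the section, suppose that $b$ is such a bonus. Put $\kappa=\Lambda/\sqrt N$.

\begin{lem}[a fresh source does little harm]\label{l:fresh}
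Fix $b$, a list $T$ with $|T|<N/2$, and a hypothesis $g$. Let $\mu$ be a random source with mean
$\mu_0$. Then $\E\,v_g(T+\mu)=v_g(T)$. Moreover,
\[
\E\,\phi(T+\mu)\ge\phi(T)\qquad\text{and}\qquad\E\big(\phi(T+\mu)-\phi(T)\big)^-\le\kappa.
\]
\end{lem}

\begin{proof}
The equality holds because $\nu_{T+\mu}$ is affine in $\mu$. Taking $g=g_T$ gives the first
inequality.

Under $\nu_T$, at least $N/2$ probes are drawn from $\mu_0$. Let $h(U)$ be the conditional mean
of $g(x)$ given that a specified one of them equals $U$. By symmetry, $h$ is the same for each
of these probes. The probes are independent, so the centered conditional means are orthogonal
projections of $g(x)$ onto mutually orthogonal subspaces. Hence
$\frac N2\operatorname{Var}h\le\operatorname{Var}g\le\frac14$. Since
$a_g(T+\mu)=\E_{U\sim\mu}h(U)$, we get $\E|a_g(T+\mu)-a_g(T)|\le N^{-1/2}$. Again take $g=g_T$.
\end{proof}

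If $A$ is uniform of a given dimension, then $\mu_A$ has mean $\mu_0$, and so does every mixture
of $\mu_A$ with $\mu_0$. The next lemma is a standard expansion property of subspaces.

\begin{lem}[hyperplanes sample well]\label{l:sampler}
Let $h$ be a function on the $j$-dimensional subspaces of $\mathbb F_Q^{9m}$, where $j<9m$. For
$B$ of dimension $j+1$, let $P_jh(B)$ be the average of $h$ over the hyperplanes of $B$. Then,
under the uniform distributions, $\operatorname{Var}P_jh\le\operatorname{Var}h/(Q-1)$.
\end{lem}

\begin{proof}
Let $\lambda_j$ be the squared norm of $P_j$ on functions of mean zero, so that $\lambda_0=0$.
Let $j\ge1$, and let $h$ have mean zero and norm one. Call two $j$-dimensional subspaces
adjacent if they meet in dimension $j-1$. Let $e\le1$ be the mean of $h(A)h(A')$ over adjacent
pairs.

Two independent hyperplanes of a uniform $B$ coincide with probability $p\le Q^{-j}$, and
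otherwise form a uniform adjacent pair. So $\|P_jh\|^2=p+(1-p)e$. In the same way,
$\|P_{j-1}^*h\|^2=p'+(1-p')e\ge e$ for some $p'\in[0,1]$. Hence $e\le\lambda_{j-1}$ and
$\lambda_j\le Q^{-j}+\lambda_{j-1}$. Now sum the geometric series.
\end{proof}

\paragraph{Old and new sources.}
For $3m\le j\le4m$, put $K_j=8^m\cdot300^{4m-j}\le2^{12m}$. Let
\[
\Pi_j:=\E\,\phi(\mu_{A_1}+\dots+\mu_{A_{K_j}}),
\]
where the $A_a$ are independent uniform subspaces of dimension $j$. Our goal is to show that
$\Pi_j-\Pi_{j+1}$ has order at least $m$.

Fix $j$ with $3m\le j<4m$, and set
\[
K=K_j/3,\qquad\sigma=m^{-12},\qquad J=m^{11},\qquad\delta=\frac{\pi}{2J},\qquad
I=\lfloor(m\delta)^{-2}\rfloor .
\]
Let $t_i=(1-m^{-2})\cos^{2i}\delta$. For $0\le i\le I$ we have $m^{-2}\le1-t_i\le2m^{-2}$. Let
$q_t(c)=\prob(c+\xi>1)$, where $\xi$ is a centered Gaussian of variance $1-t$. For each of these
times $t=t_i$,
\begin{equation}\label{e:tails}
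q_t(c)\le e^{-m^2/4}\ \text{ if }c\le0,\qquad q_t(c)\ge1-e^{-m^2/4}\ \text{ if }c\ge2 .
\end{equation}

The list $\old_l$ consists of $l$ sources $\mu_A$, with independent uniform subspaces $A$ of
dimension $j$. Independently, the list $\new$ consists of the sources
\[
\mu_a=q_t(c_a)\,\mu_{B_a}+\big(1-q_t(c_a)\big)\mu_0,\qquad a=1,\dots,k.
\]
Here $k$ is uniform in $\{K+1,\dots,2K\}$ and $t$ is uniform in $\{t_0,\dots,t_{I-1}\}$,
independently. Given $k$ and $t$, the $B_a$ are uniform of dimension $j+1$, the $c_a$ are
centered Gaussians of variance $t$, and all are independent.

In the next two lemmas, $M$ is an integer with $2^m\le M\le8^m/4$, and $\old=\old_l$ with $l$
independent and uniform in $\{M,\dots,2M-1\}$. Write $\Phi(t')$ for the mean of
$\phi(\old+\new)$ given $b$, $\old$ and $k$, when the time $t$ is set to $t'$.

\begin{lem}[the new sources cause almost no fluctuation]\label{l:conc}
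When $t$ is set to any of $t_0,\dots,t_I$,
\[
\prob\big(|\phi(\old+\new)-\Phi(t)|>\sigma\big)\le2^{-m/3}.
\]
\end{lem}

\begin{proof}
Let $T_a$ be the list $\old+\new$ without $\mu_a$. Define
\[
\Delta_a(\mu)=\phi(T_a+\mu)-\phi(T_a),\qquad\tau_a=\E_A\,\Delta_a(\mu_A)^+,
\]
where $A$ is a fresh uniform subspace of dimension $j$.

The expected gain from one more old source telescopes when we average over $l$. The expected
gain from one more new source is nonnegative, and telescopes when we average over $k$. Since
$\phi\in[-\Lambda,0]$, Lemma~\ref{l:fresh} and the symmetry of the new sources give
\begin{equation}\label{e:gains}
\E\,\tau_k\le\frac\Lambda M+\kappa\le2^{1-m}\Lambda,\qquad
\E\sum_{a=1}^k\Delta_a(\mu_a)^+\le2K\Big(\frac\Lambda K+\kappa\Big)\le3\Lambda .
\end{equation}

The function $\Delta_a(\cdot)^+$ is convex and vanishes at $\mu_0$. Also, $\mu_B$ is the average
of $\mu_A$ over the hyperplanes $A$ of $B$. Hence $\Delta_a(\mu_a)^+$ is at most the average of
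$\Delta_a(\mu_A)^+$ over the hyperplanes of $B_a$. By Lemma~\ref{l:sampler}, that average differs
from $\tau_a$ by at most $\Lambda/\sqrt{Q-1}\le\kappa$ in mean. So
\[
\tilde\Delta_a:=\min\{\Delta_a(\mu_a)^+,\tau_a\}\qquad\text{satisfies}\qquad
\E\,|\Delta_a(\mu_a)-\tilde\Delta_a|\le2\kappa .
\]

Let $\E_a$ denote expectation given $b,\old,k,\mu_1,\dots,\mu_a$, and put
$Y_a=\E_a\tilde\Delta_a$. Since $\phi(T_a)$ does not depend on $\mu_a$,
\[
\phi(\old+\new)-\Phi(t)=\sum_a(\E_a-\E_{a-1})\Delta_a(\mu_a)=\sum_a(Y_a-\E_{a-1}Y_a)+R,
\]
where $\E|R|\le8K\kappa\le2^{3-m}\Lambda$.

The variable $\tau_a$ does not depend on $\mu_a$ either. By symmetry,
\[
0\le Y_a\le\E_a\tau_a=\E_{a-1}\tau_a=\E_{a-1}\tau_k .
\]
The right side is a nonnegative martingale in $a$. Let $\varepsilon=2^{-m/2}$. By Doob's
inequality and \eqref{e:gains}, the martingale stays at most $\varepsilon$, except with
probability $2\Lambda\varepsilon$. When it does, the sum of the $Y_a-\E_{a-1}Y_a$ equals
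\[
\sum_a\mathbf 1[\E_{a-1}\tau_k\le\varepsilon]\,(Y_a-\E_{a-1}Y_a).
\]
This is a sum of martingale differences, so its second moment is at most
$\varepsilon\,\E\sum_aY_a\le3\Lambda\varepsilon$. The probability in the lemma is therefore at
most
\[
2\Lambda\varepsilon+\frac{12\Lambda\varepsilon}{\sigma^2}+\frac{2^{4-m}\Lambda}{\sigma}
\le2^{-m/3}.\qedhere
\]
\end{proof}

\begin{lem}[the old sources suffice for the leader]\label{l:rely}
$\E\,a_{g_{\old+\new}}(\old)\ge0.99$.
\end{lem}

\begin{proof}
Let $c'$ be an independent copy of $c=(c_1,\dots,c_k)$, given $k$ and $t$. Put
$c(\theta)=c\cos\theta+c'\sin\theta$. Let $T(\theta)$ be $\old+\new$ with $c$ replaced by
$c(\theta)$. All the lists $T(\theta)$ have the same law, and they are generic.

Draw a test input $x$ from $\nu_{T(\pi)}$, independently of $b$. By (P2),
\begin{equation}\label{e:end}
\prob\big(g_{T(\pi)}(x)=1\big)\ge0.998 .
\end{equation}

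\emph{Claim 1. The leaders $g_{T(0)}$ and $g_{T(\pi)}$ disagree at $x$ with probability
$O(1/m)$.}

Divide $[0,\pi]$ into $J$ intervals of the form $[\theta-\delta,\theta+\delta]$. For one such
interval, write $T_\pm=T(\theta\pm\delta)$. Then $c(\theta\pm\delta)=\bar c\pm\zeta$, where
\[
\bar c=c(\theta)\cos\delta\qquad\text{and}\qquad\zeta=c(\theta+\pi/2)\sin\delta .
\]
Given $k$ and $t$, these are independent Gaussian vectors. Their coordinates have variances
$\bar t=t\cos^2\delta$ and $t-\bar t$. Let $\bar T$ be the list with the same subspaces and with
weights $q_{\bar t}(\bar c_a)$. It has the law of $\old+\new$ at time $\bar t$. Its leader
$\bar g=g_{\bar T}$ does not depend on $\zeta$. We show that $\bar g$ nearly leads for both
$T_+$ and $T_-$.

We have $\E_\zeta\,q_t(\bar c_a+\zeta_a)=q_{\bar t}(\bar c_a)$, and hence
$\E_\zeta\,\nu_{T_+}=\nu_{\bar T}$. By Jensen's inequality, $\Phi(t)\ge\Phi(\bar t)$. Since
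$\bar t=t_{i+1}$ when $t=t_i$, the mean of $\Phi(t)-\Phi(\bar t)$ telescopes to at most
$\Lambda/I=O(m^{-18})$. Thus
\begin{equation}\label{e:jensen}
\Phi(t)-\Phi(\bar t)\le\sigma,
\end{equation}
except with probability $O(m^{-6})$. This is one event, common to all $J$ intervals.

For $y\in\mathbb R^k$, let $H(y)\in[0,1]$ be the value of $a_{\bar g}$ on the list consisting of
$\old$ and the sources $\mu_{B_a}$ with $\bar c_a+y_a>1$. Let $h(\zeta)=\E_\xi H(\zeta+\xi)$,
where $\xi$ has independent centered Gaussian coordinates of variance $1-t$. Then
\[
a_{\bar g}(T_\pm)=h(\pm\zeta)\qquad\text{and}\qquad a_{\bar g}(\bar T)=\E_\zeta h(\zeta).
\]
The correlation between $\zeta_a$ and $\zeta_a+\xi_a$ is a number $r$ with
$r^2=(t-\bar t)/(1-\bar t)\le m^2\delta^2$. In standardized variables, passing from $H$ to $h$
multiplies the Hermite component of degree $i$ by $r^i$. The function
$h(\zeta)+h(-\zeta)-2\E_\zeta h$ has only components of even degree at least $2$, so its $L^2$
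norm is at most $2r^2$. It follows that
\[
D:=v_{\bar g}(T_+)+v_{\bar g}(T_-)-2v_{\bar g}(\bar T)
\]
satisfies $\E D^2\le(\Lambda m^2\delta^2)^2=O(m^{-36})$. So $|D|\le\sigma$, except with
probability $O(m^{-12})$.

By Lemma~\ref{l:conc}, except with probability $3\cdot2^{-m/3}$, both $\phi(T_\pm)$ are within
$\sigma$ of $\Phi(t)$, and $\phi(\bar T)$ is within $\sigma$ of $\Phi(\bar t)$. When these
estimates and \eqref{e:jensen} all hold,
\[
\big[\phi(T_+)-v_{\bar g}(T_+)\big]+\big[\phi(T_-)-v_{\bar g}(T_-)\big]
=\phi(T_+)+\phi(T_-)-2\phi(\bar T)-D\le7\sigma .
\]
Both brackets are nonnegative, so $\bar g$ is a $7\sigma$-leader for $T_+$ and for $T_-$. The
pairs $(T_\pm,x)$ are independent of $b$. By (P1), outside a further event of probability
$14\sigma$,
\[
g_{T_-}(x)=\bar g(x)=g_{T_+}(x).
\]
Over all intervals, the total failure probability is
$O(m^{-6})+J\cdot O(m^{-12})=O(1/m)$. This proves Claim~1.

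\emph{Claim 2. The probability that $g_{T(0)}(x)=1$ is within $3\sigma$ of
$\E\,a_{g_{T(0)}}(\old)$.}

Let $T^\circ$ be $T(0)$ without the new sources that have $c_a\le0$, and let
$g^\circ=g_{T^\circ}$. By \eqref{e:tails}, the total variation distance between $\nu_{T^\circ}$
and $\nu_{T(0)}$ is at most $\eta=2Ke^{-m^2/4}$. Since $\Lambda\eta\le\sigma$, the hypothesis
$g^\circ$ is a $\sigma$-leader for $T(0)$. Apply (P1) to $x$, and also to a fresh input with law
$\nu_{\old}$. Replacing $g_{T(0)}$ by $g^\circ$ then changes each of the two quantities by at
most $\sigma$.

Recall that $c(\pi)=-c$. In the law of $x$, the new sources with $c_a>0$ can be replaced by
$\mu_0$ at a cost of $\eta\le\sigma$ in total variation, again by \eqref{e:tails}. For the other
new sources, the subspaces $B_a$ are independent and uniform given $b,\old,k,t,c$ and $g^\circ$.
Averaging over them turns these sources into $\mu_0$ as well. Hence
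$\prob(g^\circ(x)=1)$ is within $\sigma$ of $\E\,a_{g^\circ}(\old)$. This proves Claim~2.

The lemma follows from \eqref{e:end} and the two claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nosteady}]
Let $\Psi(l)=\E\,\phi(\old_l+\new)$. By Lemma~\ref{l:fresh}, $\Psi$ is nondecreasing.

\emph{Step 1. For $2^m\le M\le8^m/4$, we have $\Psi(4M)\ge\Psi(M)+1/10$.}

Let $T=\old_{4M}+\new$, and let $l$ be uniform in $\{M,\dots,2M-1\}$. Let $\old'$ be the first
$l$ old sources, and $\old''$ the next $l$. Let $g'$ and $g''$ be the leaders for $\old'+\new$
and $\old''+\new$. Draw $x$ from $\nu_{\old'}$.

By Lemma~\ref{l:rely}, $\prob(g'(x)=1)\ge0.99$. Given $l$, the list $\old'$ is independent of
$g''$. So $\prob(g''(x)=1)=\E\,a_{g''}(\emptyset)\le0.002$, by (P2). Thus $g'$ and $g''$ disagree
at $x$ with probability at least $0.98$.

The equality in Lemma~\ref{l:fresh} gives
\[
\E[\phi(T)-v_{g'}(T)]=\Psi(4M)-\E\,\Psi(l)\le\Psi(4M)-\Psi(M),
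\]
and likewise for $g''$. Markov's inequality and (P1) with $u=1/2$ now yield
\[
0.98\le\tfrac12+4\big[\Psi(4M)-\Psi(M)\big].
\]

\emph{Step 2. $\Psi(8^m)\le\Pi_j$.}

Given a new source $q\mu_B+(1-q)\mu_0$, let $A$ be a uniform hyperplane of $B$ with probability
$q$, and a fresh uniform subspace of dimension $j$ otherwise. Then $A$ is uniform, and the
conditional mean of $\mu_A$ is the new source. Do this independently for all new sources. By
Jensen's inequality, replacing them by the resulting old sources does not decrease $\E\phi$.
There are now at most $8^m+2K\le K_j$ old sources. By Lemma~\ref{l:fresh}, adding more does not
decrease $\E\phi$ either.

\emph{Step 3. $\Psi(2^m)\ge\Pi_{j+1}-1$.}

Each $c_a$ is at least $2$ with probability greater than $0.02$, and $k>100K_{j+1}$. By
Chebyshev's inequality, at least $K_{j+1}$ new sources have $c_a\ge2$, except with probability
$O(1/K)$. Condition on $k,t,c$, keep $K_{j+1}$ such sources, and delete all other sources, old
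and new. By Lemma~\ref{l:fresh}, deletion does not increase $\E\phi$. By \eqref{e:tails},
replacing each remaining source by $\mu_{B_a}$ changes $\phi$ by at most
$\Lambda Ke^{-m^2/4}$. The total error is $O(\Lambda/K)+\Lambda Ke^{-m^2/4}\le1$.

Apply Step~1 with $M=2^m4^i$ for $i=0,\dots,m-1$. Together with Steps~2 and~3, this gives
$\Pi_j-\Pi_{j+1}\ge m/10-1$. Summing over $j$,
\[
\Lambda\ge\Pi_{3m}-\Pi_{4m}\ge m\Big(\frac m{10}-1\Big)>\frac{m^2}{20},
\]
a contradiction.
\end{proof}

\section{Discussion}

Popper offered both a criterion and a method \cite{popper}. The criterion is that theories
should be falsifiable. The method is to prefer the hypotheses that have best withstood testing.
Balduzzi related the criterion to learnability. Our results concern the method, read broadly:
refutations are counted, and everything else that bears on the choice of hypothesis is
independent of the evidence.

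When Nature is i.i.d., empirical risk minimization attains the optimal order of excess risk
without leaving the theory, so criterion and method fit together. Against an arbitrary Nature
the fit is partial.

\begin{enumerate}[R1.]
\item \emph{The method covers every theory that meets the criterion.} By Theorem~D, Forecaster
need not remember the order of its observations or its own past predictions. Counts of
refutations are enough.

\item \emph{The method needs hypotheses that the theory rules out.} In Theorem~E, each predictor
names a single point. After one positive observation, the useful conjecture is that the point
lies somewhere in the observed set. The theory has no predictor that says only this, and no
distribution of bonuses makes up for its absence.

\item \emph{The method needs more evidence.} For $\varepsilon$ polynomially small in $d$, the
best strategy reaches predictive risk $\varepsilon$ in order $d/\varepsilon^2$ rounds.
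Theorems~D and~F put the worst-case rate of perturbed leaders at $d/\sqrt n$ up to a logarithmic
factor, which corresponds to about $d^2/\varepsilon^2$ rounds.
\end{enumerate}

The lower bounds do not cover strategies whose noise depends on the data, nor strategies that
combine several perturbed leaders nonlinearly, for example by a vote. We do not know whether
either extension recovers the minimax rate, or whether the factor $\sqrt{\log n}$ in Theorem~D
is needed.

\end{document}
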